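# Parametricity from Subtyping in DHOL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependently typed higher-order logic (DHOL) treats refinement types as subtypes and quotient types as supertypes, so a term moves through the subtype hierarchy unchanged. Adding polymorphism raises the question of which polymorphic operations can be treated in the same way, with one term serving for all instances.

We answer it for the standard set-theoretic semantics: they are exactly the relationally parametric ones. Type variables range over those refinements and quotients of one infinite type that leave enough elements to spare. With relations of varying arity, the result covers dependent, refinement and quotient types with nested quantifiers. These may be bounded by closed quotient types with large enough classes. For simple types under one quantifier, Reynolds's binary relations suffice.

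As an application, we determine what parametric operations can observe about an abstract type whose interface consists of relations and quantifiers. It follows that commuting with all coercions is strictly weaker than parametricity. It also follows that finite chains of logical relations between full type hierarchies do not capture observational equivalence, even for two-element types.

## 1 Introduction and Related Work

**Motivation.** DHOL [17] adds dependent types to higher-order logic (HOL). It is translated to HOL by erasing the dependencies and recording each type as a partial equivalence relation (PER). Rothgang and Rabe [16] add refinements and quotients with $A|_p \prec: A \prec: A/r$. All these types have the same erasure, so one term can concatenate lists and also form the union of finite sets.

They name polymorphism, especially with subtype bounds, as the next step. The existing translation of polymorphic DHOL [13] passes the PER of each type argument to a polymorphic constant. Its instances at $A$ and $A/r$ are then different terms, which is what subtyping was meant to avoid. The alternative is a single term that is well-typed at every instance. We call such a term *shared*. Its type is an intersection of PERs.

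It is not obvious what this intersection contains. If we intersect only over refinements, it contains equality. If we intersect only over quotients, it contains the existential quantifier. Neither is parametric in the sense of Reynolds [14].

**Contribution.** We show that the two kinds of subtyping together force parametricity, and nothing more. Two types in one hierarchy may have terms in common, and this overlap is a relation between their values. Every relation arises in this way. Moreover, the overlap of two compound types is exactly the logical relation induced by the overlap of their parts.

**Sharing is parametricity** (Thm. 1). The intersection is, up to its own equality, the set of parametric families. This holds in standard models for quantifiers at any depth, under the size conditions of Def. 1 and with relations of varying arity. In particular, shared terms satisfy the usual free theorems [18], and a subtype bound amounts to an extra function argument (Cor. 1 and 2).

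**For simple types** under one quantifier, sharing is equivalent to ordinary binary parametricity (Thm. 2). With refinement types it is stronger (Ex. 4).

**For abstract data types** given by relations and quantifiers, we classify the shared Boolean observations (Thm. 3). At a single HOL type, this yields (Thm. 4)

$$\lambda\text{-definable}\ \subsetneq\ \text{shared}\ =\ \text{parametric}\ \subsetneq\ \text{commuting with all functions}.$$

**Related Work.** Reading subtyping as inclusion and bounded quantification as intersection of PERs goes back to Bruce and Longo [3]. Over the natural numbers with Kleene application, Bainbridge et al. [1] obtain a parametric model by cutting the intersection down, and Hyland et al. [9] show that the plain intersection yields initial algebras at algebraic types. Our proof uses a non-computable case distinction and makes no claim about those models.

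Cardelli et al. [4] observed that subtyping yields a limited form of parametricity. Plotkin et al. [12] combine subtyping with parametricity as an axiom. Translating bounds to coercion arguments is due to Breazu-Tannen et al. [2], and we show that their translation of types is an isomorphism in our setting.

Homeier's quotient package [6] requires polymorphic operators to respect and preserve all quotients of subsets. Huffman and Kunčar [8] use parametricity instead, which implies these conditions. Cor. 3 proves the converse.

Our coding relation follows Friedman's partial homomorphisms [5] and Reynolds's comparison of typed and untyped semantics [15]. Our relations are a special form of the varying-arity relations of Jung and Tiuryn [10].

Logical relations characterize observational equivalence for first-order interfaces [11], but not in general. Honsell and Sannella [7] repair this with prelogical relations, which arise by composing logical relations between Henkin models. Thm. 4 shows that composition does not suffice if the models must be full.

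**Overview.** Sect. 2 fixes the semantics of DHOL types. We add type variables in Sect. 3 and quantifiers in Sect. 4. Sect. 5 proves the main theorem, and Sect. 6 specializes it to simple types. Sect. 7 applies it to abstract data types.

## 2 Preliminaries: Types, Values, and Codes

We work in ZFC with full function spaces. The **grammar** of monomorphic types is

$$A,B \ ::=\ K \ \mid\ \Pi x{:}A.\,B \ \mid\ \Sigma x{:}A.\,B \ \mid\ A|_p \ \mid\ A/r$$

where $K$ is any non-empty set, such as $\mathsf{bool}$ or $\mathbb N$. DHOL has no $\Sigma$-types, but they cost nothing here and provide products and lists.

An **environment** $\eta$ assigns values to the variables in scope. We read predicates semantically: $p$ assigns to each $\eta$ a set of values of $A$, and $r$ assigns an equivalence relation on the values of $A$. This includes all predicates given by terms. It also includes dependent base types, whose instances the translation of [16] treats as subsets of one set $K$.

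Each type has a set of **values** $[\![A]\!]\eta$, which may be empty, and a non-empty **carrier** $\overline A$, which is its erasure. We write $s\Vdash v$ if $s\in\overline A$ is a **code** of the value $v$. Under a binder, $\eta$ is extended by the value of the bound variable.

| Type | Values | Carrier | $s\Vdash v$ iff |
|---|---|---|---|
| $K$ | $K$ | $K$ | $s=v$ |
| $\Pi x{:}A.B$ | dependent functions | $\overline A\to\overline B$ | $h\Vdash y$ implies $s\,h\Vdash v\,y$ |
| $\Sigma x{:}A.B$ | dependent pairs | $\overline A\times\overline B$ | it holds in both components |
| $A\vert_p$ | $p(\eta)$ | $\overline A$ | $s\Vdash v$ at $A$ |
| $A/r$ | classes of $r(\eta)$ | $\overline A$ | $s\Vdash v'$ at $A$ for some $v'\in v$ |

Let $A^*\,s\,t$ mean that $s$ and $t$ code the same value. By Lem. 2 below, every value has a code, and every code $s$ has a unique value $|s|$. Hence $A^*$ is a PER whose classes correspond to the values. It obeys the clauses of the **translation** in [16]:

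$$\begin{aligned}
(\Pi x{:}A.B)^*\,s\,t &\iff \forall h,h'.\ A^*\,h\,h'\Rightarrow B^*\,(s\,h)\,(t\,h')\\
(A|_p)^*\,s\,t&\iff A^*\,s\,t\ \wedge\ |s|\in p(\eta)\\
(A/r)^*\,s\,t&\iff A^*\,s\,s\ \wedge\ A^*\,t\,t\ \wedge\ (|s|,|t|)\in r(\eta).
\end{aligned}$$

In the first line, the right side makes $|h|\mapsto|s\,h|$ a well-defined function coded by both $s$ and $t$. The rest is immediate.

We use only these clauses and do not rely on the calculus of [16]. In particular, we do not assume its axiom $(**)$ for quotiented codomains, which fails here. If $T$ is the total quotient of $\mathsf{bool}$, the identity is a code at $T\to T$, but not at $T\to\mathsf{bool}$ or any quotient of it.

*Example 1 (Lists).* Put $\mathrm{llist}\,A\,n:=\mathbb N|_{<n}\to A$ and $\mathrm{list}\,A:=\Sigma n{:}\mathbb N.\ \mathrm{llist}\,A\,n$. Finite sets are the quotient of $\mathrm{list}\,A$ by having the same entries. Replacing $A$ by a refinement or quotient changes none of the carriers.

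## 3 Type Variables

Fix an infinite set $U$ of cardinality $\kappa$. It is the carrier of every type variable.

**Definition 1 (Bounds, Instances, Representations).**

- A *bound* is a set $Q$ with a surjection $b:U\to Q$ all of whose fibres have $\kappa$ elements. It is *trivial* if $Q$ is a singleton.
- An *instance* of $Q$ is a set $X\subseteq U$ with an arbitrary map $k_X:X\to Q$, its *coercion*.
- A *representation* of $X$ is a partial surjection $\pi:U\rightharpoonup X$ such that $k_X(\pi u)=b(u)$ whenever $\pi u$ is defined.
- A representation is *spare* if it remains surjective after removing some $W\subseteq U$ that meets every fibre of $b$ in $\kappa$ points.

We require $X\subseteq U$ only so that the instances form a set. Up to renaming, $X$ is any set with at most $\kappa$ elements.

The kernels of representations are exactly the PERs contained in the kernel of $b$. These are the types $(U|_p)/r$ below the bound, and for the trivial bound they form the whole hierarchy of $U$. If $X$ has fewer than $\kappa$ elements, all its representations are spare.

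An environment now also assigns an instance to each type variable $\alpha$, and $[\![\alpha]\!]\eta:=\eta(\alpha)$. Coding additionally depends on a choice $\varpi$ of a representation for each of these instances, with $u\Vdash x$ at $\alpha$ iff $\varpi(\alpha)(u)=x$. Values do not depend on $\varpi$.

To compare several instances at once, we use partial tuples. Index sets are always non-empty and have at most $2^\kappa$ elements.

**Definition 2 (Relations).** Let $(X_i)_{i\in I}$ be instances of $Q$. A *partial tuple* $t$ has entries $t_i\in X_i$ for the $i$ in some subset of $I$. A *relation* is a set $\theta$ of partial tuples such that

1. $\theta$ is closed under restriction and contains all partial tuples with at most one entry,
2. the entries of each $t\in\theta$ have the same image in $Q$,
3. $\theta$ consists of the restrictions of at most $\kappa$ of its members.

For $g:J\to I$, the relation $\theta^g$ consists of the restrictions of the tuples $t\circ g$ with $t\in\theta$. If $g$ is an inclusion, we write $\theta^J$.

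For one index there is a unique relation. Reindexing it gives the *identity relation*, which consists of the constant partial tuples. For two indices, a relation amounts to an ordinary subset of $X_1\times X_2$ on which the two coercions agree.

The **overlap** of representations $(\pi_i)_{i\in I}$ consists of the restrictions of the partial tuples $(\pi_i u)_i$ for $u\in U$. It is a relation $\theta$, and the overlap of $(\pi_{g(j)})_{j\in J}$ is $\theta^g$.

**Lemma 1 (Presenting Relations).** Every relation is the overlap of a family of spare representations. In particular, every instance has a spare representation.

*Proof.* Let $G$ be a set of at most $\kappa$ non-empty tuples generating the non-empty members of $\theta$. Choose an injection $e:G\to U$ that sends each tuple into the fibre over the common image of its entries and leaves $\kappa$ points of every fibre unused. Put $\pi_i(e\,t):=t_i$ if $t_i$ is defined, and leave $\pi_i$ undefined elsewhere. It is surjective by condition 1 and spare because of the unused points. The overlap is $\theta$. ∎

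## 4 Quantified Types

We add the production $\forall\alpha\prec:Q.\,A$, and omit the bound if it is trivial. The carrier of this type is $\overline A$. Its values will be certain *families* $f$, which give a value $f_X\in[\![A]\!](\eta,X)$ for each instance $X$. The next two definitions form one recursion on types, together with the table in Sect. 2.

**Definition 3 (Logical Relation).** Let $(\eta_i)_{i\in I}$ be environments, and let $\rho$ assign to each type variable $\alpha$ a relation on $(\eta_i(\alpha))_i$. A tuple $(v_i)_{i\in I}$ of values is *related under $\rho$*

- at $\alpha$, if it belongs to $\rho(\alpha)$;
- at $K$, if it is constant;
- at $\Pi x{:}A.B$, if for all $J\subseteq I$ and all $(y_i)_{i\in J}$ related at $A$ under $\rho^J$, the tuple $(v_i\,y_i)_{i\in J}$ is related at $B$ under $\rho^J$;
- at $\Sigma x{:}A.B$, if both components are related;
- at $A|_p$, if it is related at $A$;
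- at $A/r$, if some representatives $v_i'\in v_i$ are related at $A$;
- at $\forall\alpha\prec:Q.A$, if for every $g:J\to I$ and every relation $\theta$ on instances $(X_j)_{j\in J}$, the tuple $\big((v_{g(j)})_{X_j}\big)_{j\in J}$ is related at $A$ under $\rho^g,\theta$.

**Definition 4 (Parametric Families).** A family is *parametric* if it satisfies the last clause for a singleton $I$. Thus it preserves every relation at $\alpha$, with identity relations at the other variables.

The values of $\forall\alpha\prec:Q.A$ are the parametric families. We put $s\Vdash f$ if $s\Vdash f_X$ for every $X$ under every spare representation of $X$.

By induction, a tuple with one entry is always related. So for two indices only $J=I$ matters in the clause for $\Pi$. On types without quantifiers we therefore recover Reynolds's binary logical relation, extended in the evident way to dependent types, refinements and quotients. The predicates $p$ and $r$ need not be parametric themselves.

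**Definition 5 (Sharing).** An element $s\in\overline A$ is *shared* at $\forall\alpha\prec:Q.A$ if $A^*\,s\,s$ holds under every spare representation of every instance.

This is only a typing condition. It mentions no relation between different instances. It does not even require that $s$ code the same value under two representations of one instance.

## 5 Sharing and Parametricity

The key step is that taking overlaps commutes with every type constructor.

**Lemma 2 (Common Codes).** For every type $A$:

1. Let $(\eta_i,\varpi_i)_{i\in I}$ be environments with representations, not necessarily spare, and let $\rho(\alpha)$ be the overlap of $(\varpi_i(\alpha))_i$. A tuple $(v_i)_{i\in I}$ is related under $\rho$ iff there is one $s\in\overline A$ that codes $v_i$ under $\varpi_i$ for all $i$.
2. Under any $\varpi$, every value has a code, and every element codes at most one value.

*Proof.* We prove both claims by induction on $A$. Claim 1 holds by definition at $\alpha$ and $K$. At $\Sigma$-types, refinements and quotients it follows directly from the induction hypothesis.

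*Function types.* Let $s$ be a common code of the $v_i$, and let $(y_i)_{i\in J}$ be related under $\rho^J$. Since $\rho^J$ is the overlap of the subfamily, the $y_i$ have a common code $h$. Then $s\,h$ is a common code of the $v_i\,y_i$, so these are related.

Conversely, let the $v_i$ be related. For $h$ in the carrier of the domain, let $J(h)$ be the set of those $i$ for which $h$ codes a value $y_i$ under $\varpi_i$. These values are unique by claim 2. If $J(h)$ is empty, choose $s\,h$ arbitrarily. Otherwise $(y_i)_{i\in J(h)}$ has the common code $h$ and is therefore related. So $(v_i\,y_i)_{i\in J(h)}$ is related, and we choose a common code of it as $s\,h$. By construction, $s$ codes every $v_i$.

*Quantified types.* Let $s$ be a common code of the $v_i$, and let $g$, $(X_j)_j$ and $\theta$ be given. By Lem. 1, $\theta$ is the overlap of spare representations $\pi_j$. The family $(\varpi_{g(j)},\pi_j)_j$ has overlap $\rho^g,\theta$, and under it $s$ is a common code of the $(v_{g(j)})_{X_j}$. So these are related.

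Conversely, let the $v_i$ be related. Let $J$ consist of all triples $(i,X,\pi)$ with $\pi$ a spare representation of $X$. There are at most $2^\kappa$ of them. Let $g$ be the first projection and $\theta$ the overlap of the third components. The values $(v_i)_X$ are related under $\rho^g,\theta$, so they have a common code. By Def. 4, it codes every $v_i$.

*Claim 2.* Existence is claim 1 for one index. For uniqueness, a code of a function determines its result on every argument because every argument has a code. A code of a family determines every component because every instance has a spare representation. The other cases are immediate. ∎

**Theorem 1 (Sharing is Parametricity).** For every type $\forall\alpha\prec:Q.A$ and all $\eta,\varpi$,

$$(\forall\alpha\prec:Q.\,A)^*\ =\ \bigcap_{X,\ \pi\text{ spare}} A^*,$$

where $A^*$ is formed under $(\eta,X)$ and $(\varpi,\pi)$. Thus every shared element codes a unique parametric family, and every parametric family is coded by a shared element.

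*Proof.* The inclusion from left to right holds by Def. 4. Let $(s,t)$ belong to the intersection. Under each spare representation $\pi$ of $X$, both $s$ and $t$ code one value $f_{X,\pi}$. We show that this value does not depend on $\pi$, and then that the resulting family is parametric.

First suppose that $\pi\subseteq\pi'$ as partial functions. Then $(\pi,\pi')$ and $(\pi,\pi)$ have the same overlap, namely the identity. The values $f_{X,\pi}$ and $f_{X,\pi'}$ have the common code $s$ under the first pair. By two applications of Lem. 2(1), they also have a common code under the second pair. By Lem. 2(2), they are equal.

Now let $\pi,\pi'$ be any spare representations of $X$, witnessed by $W,W'$. Two sets of cardinality $\kappa$ have disjoint subsets of cardinality $\kappa$. Applying this in each fibre, we may assume that $W$ and $W'$ are disjoint. Choose representations $\tau,\tau'$ of $X$ with domains inside $W$ and $W'$ respectively. Let $\pi_0$ be the restriction of $\pi$ to $U\setminus W$, and $\pi_0'$ that of $\pi'$ to $U\setminus W'$. Then

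$$\pi\ \supseteq\ \pi_0\ \subseteq\ \pi_0\cup\tau\ \supseteq\ \tau\ \subseteq\ \tau\cup\tau'\ \supseteq\ \tau'\ \subseteq\ \tau'\cup\pi_0'\ \supseteq\ \pi_0'\ \subseteq\ \pi'.$$

Each member of this chain is a representation of $X$ that is spare with witness $W$ or $W'$. Hence $f_{X,\pi}=f_{X,\pi'}$, and we call this value $f_X$.

Finally, let $\theta$ be a relation on $(X_j)_j$. Present it by spare representations $\pi_j$ using Lem. 1. Under $(\varpi,\pi_j)_j$, the values $f_{X_j}$ have the common code $s$. The overlap is $\theta$ at $\alpha$ and the identity elsewhere, so Lem. 2 shows that $f$ is parametric. Both $s$ and $t$ code $f$. The last sentence of the theorem now follows from Lem. 2(2). ∎

Together with the clauses in Sect. 2, this describes the PER of every type without reference to relations. Erasing the quantifiers and intersecting the PERs thus yields the parametric model at every depth.

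**Corollary 1 (Free Theorems).** Let $s$ be shared at $\forall\alpha\prec:Q.A$, where $A$ has no quantifiers. Let $\theta\subseteq X_1\times X_2$ be a relation on which the coercions agree. The values coded by $s$ under any spare representations of $X_1$ and $X_2$ are related by Reynolds's lifting of $\theta$.

*Proof.* They are $f_{X_1}$ and $f_{X_2}$ for a parametric $f$. ∎

*Example 2 (Lists).* Let $s$ be shared at $\forall\alpha.\,\Pi n{:}\mathbb N.\ \mathrm{llist}\,\alpha\,n\to\mathrm{llist}\,\alpha\,n$, with family $f$. A list $v$ over $X$ is a function from $N=\{0,\dots,n-1\}$ to $X$. Its graph relates the list $\mathrm{id}_N$ to $v$. Hence $f_X\,n\,v=v\circ(f_N\,n\,\mathrm{id}_N)$. So the typing alone guarantees that $s$ selects entries by position.

**Corollary 2 (Bounds are Coercions).** For every type $A$ and every bound $Q$ as in Def. 1, currying is a bijection between the values of

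$$\forall\alpha\prec:Q.\ A\qquad\text{and}\qquad\forall\alpha.\ \Pi k{:}\alpha\to Q.\ A,$$

where $k$ takes the place of the coercion in the predicates of $A$.

*Proof.* Both kinds of families give a value for each pair $(X,k)$. Maps $(k_j)_{j\in J}$ are related at $\alpha\to Q$ under $\theta^J$ exactly if $\theta^J$ satisfies condition 2 of Def. 2 for these coercions. So the two parametricity conditions coincide. ∎

The restriction to spare representations cannot be dropped.

*Example 3 (No Spare Elements).* Let $U=\mathbb N$ and $A=(\mathbb N\to\alpha)\to(\alpha\to\mathbb N)\to\mathsf{bool}$. Let $s\,h\,h'$ be true iff $h=h'=\mathrm{id}$. The identity is a code at $\mathbb N\to\alpha$ only if $\pi$ is total, and at $\alpha\to\mathbb N$ only if $\pi$ is injective. So $s$ codes the constantly false function unless $\pi$ is a bijection, in which case everything is a code. Thus $A^*\,s\,s$ holds under every representation.

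But under $\pi=\mathrm{id}$, the value of $s$ separates $(\mathrm{id},\mathrm{id})$ from $(\varphi,\varphi^{-1})$ for any permutation $\varphi\ne\mathrm{id}$. These two pairs are related by the graph of $\varphi$.

## 6 Simple Types

Call a type *simple* if it is built from one variable $\alpha$ and sets $K$ using $\to$ and $\times$. Its values $[\![A]\!]X$ and Reynolds's lifting make sense for arbitrary sets $X$.

**Lemma 3 (Spans).** Let $A$ be simple, let $V\neq\emptyset$, and let $\pi_i:V\rightharpoonup X_i$ for $i=1,2$ be partial surjections with overlap $\theta$. Take $V$ as the carrier of $\alpha$.

1. A value $w\in[\![A]\!]V$ is related to $v_i$ by the graph of $\pi_i$ iff $w$ codes $v_i$ under $\pi_i$.
2. Values $v_1,v_2$ are related by $\theta$ iff some $w$ is related to both in this way.

*Proof.* Without quantifiers, the proof of Lem. 2 works for any non-empty carrier. Under the identity representation of $V$, we have $\overline A=[\![A]\!]V$, and each element codes exactly itself. The overlap of $\mathrm{id}$ and $\pi_i$ is the graph of $\pi_i$. So claim 1 is Lem. 2 for $(\mathrm{id},\pi_i)$. Claim 2 then is Lem. 2 for $(\pi_1,\pi_2)$. ∎

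**Theorem 2 (Binary Relations Suffice).** Let $A$ be simple. A family for $\forall\alpha\prec:Q.A$ is parametric, and thus coded by a shared element, iff it preserves all binary relations on which the coercions agree.

*Proof.* One direction is trivial. Let $f$ preserve these relations. The set $U$ with coercion $b$ is an instance, and the graph of any representation $\pi$ of $X$ is such a relation. By Lem. 3(1), $f_U$ codes $f_X$ under $\pi$. So $f_U$ is shared, and $f$ is the parametric family that it codes by Thm. 1. ∎

Homeier's conditions [6] say that $f_V$ codes $f_X$ under every partial surjection $V\rightharpoonup X$. They turn out to be as strong as parametricity.

**Corollary 3 (Quotient Conditions).** Let $A$ be simple, and let $f_X\in[\![A]\!]X$ be given for all non-empty sets $X$. If $f$ preserves the graphs of all partial surjections, it preserves all binary relations.

*Proof.* Given $\theta\subseteq X_1\times X_2$, let $V$ be the disjoint union of $X_1$, $X_2$ and $\theta$. Let $\pi_i$ be the identity on $X_i$, the $i$-th projection on $\theta$, and undefined otherwise. The overlap is $\theta$. Apply Lem. 3(2) with $w=f_V$. ∎

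Thm. 2 does not extend to refinement types, which is why Def. 2 allows more than two indices.

*Example 4 (Majority).* Let $p$ say that at least two entries of a triple are equal. Let the family $f$ for $\forall\alpha.\ (\alpha\times\alpha\times\alpha)|_p\to\alpha$ return the repeated entry. It preserves all binary relations because two majorities among three positions have a position in common.

Suppose $s$ codes $f$, and take distinct $u_1,u_2,u_3\in U$. For each $i\ne j$, consider the representation defined on these three points that identifies only $u_i$ and $u_j$. It forces $s(u_1,u_2,u_3)\in\{u_i,u_j\}$. This cannot hold for all three pairs.

## 7 Application to Abstract Data Types

We now ask what a shared operation can find out about an abstract type. An **interface** $S$ is a finite product of types $\alpha^n\to K$ and $(\alpha^n\to K)\to K'$, where $\alpha^n\to K$ takes $n$ curried arguments. We think of these components as relations and quantifiers. An **implementation** is a set $X$, possibly empty, with a value in $[\![S]\!]X$.

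Two implementations are *linked* if a finite chain of implementations joins them in which any two neighbours are related by some binary relation. They are *functionally linked* if each of these relations can be taken to be the graph of a function, in either direction.

A *reduction* is a partial surjection whose graph relates one implementation to another. It is *pure* if it is total or injective, that is, just a quotient or just a refinement. A *reduct* is the result of finitely many reductions. An implementation is *irreducible* if all reductions from it are isomorphisms.

**Lemma 4 (Cospans).** Implementations on $X_1,X_2$ that are related by $\theta$ have reductions $\sigma_1,\sigma_2$ to a common implementation. If every element of $X_1$ has a $\theta$-partner, then $\sigma_1$ is total. If every element of $X_2$ has at most one, then $\sigma_1$ is injective. The same holds with the indices exchanged.

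*Proof.* View $\theta$ as a bipartite graph, and let $Z$ be the set of its connected components that contain an edge. Let $\sigma_i$ send each non-isolated vertex of $X_i$ to its component. The claims about totality and injectivity are clear. It remains to define the operations on $Z$.

Let $E_1,E_2$ implement a component $\alpha^n\to K$. Given $n$ edges, the value of $E_1$ on their left ends equals that of $E_2$ on their right ends. This value is unchanged when one edge is replaced by an edge sharing an end with it. So it depends only on the connected components and defines $E$ on $Z$.

Let $q_1,q_2$ implement a component $(\alpha^n\to K)\to K'$. Given $P:Z^n\to K$, let $P_i:X_i^n\to K$ be any total extension of $P\circ\sigma_i^n$. Any two such $P_1,P_2$ are related, so $q_1P_1=q_2P_2$. This value is therefore independent of both choices, and we take it as $q\,P$. By construction, both $\sigma_i$ are reductions. ∎

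**Theorem 3 (Observable Properties).** For every interface $S$:

1. Two implementations are linked iff they have a common reduct. In particular, irreducible ones are linked iff they are isomorphic.
2. Functionally linked implementations have a common reduct by pure reductions.
3. Let $\mathcal C$ be any class of irreducible implementations that is closed under isomorphism. Some shared element at $\forall\alpha.\,S\to\mathsf{bool}$ tests, on irreducible implementations, for membership in $\mathcal C$.

*Proof.* Let $\pi_1,\pi_2$ be reductions from one implementation. Their targets are related by their overlap. This is Lem. 3(2), or trivial if the source is empty. Lem. 4 completes $\pi_1,\pi_2$ to a diamond of single reductions. If $\pi_2$ is total or injective, then so is the opposite side $\sigma_1$, and likewise for $\pi_1$ and $\sigma_2$.

So both reduction and pure reduction have the diamond property, and hence the Church–Rosser property. By Lem. 4, each step of a chain can be replaced by two reductions with a common target. Both are pure if the step is the graph of a function. Since reductions are themselves relations, this proves claims 1 and 2.

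For claim 3, let $f$ be true on the implementations that are linked to a member of $\mathcal C$. It preserves all binary relations, so it has a shared code by Thm. 2. By claim 1, it agrees with $\mathcal C$ on irreducible implementations. ∎

From now on, let $S_0$ have the components $E:\alpha\to\alpha\to\mathsf{bool}$ and $q:(\alpha\to\mathsf{bool})\to\mathsf{bool}$.

*Example 5 (First-Order Structures).* Suppose that $E$ is equality and that $q$ separates every singleton from the empty set. Then the implementation is irreducible. Indeed, identifying $x$ and $y$ forces $E\,x\,y=E\,x\,x$, and omitting $x$ forces $q\,\{x\}=q\,\emptyset$.

This applies to $(X,=,\exists)$, also after adding finitely many relations. So every isomorphism-invariant property of such structures, for example countability or well-foundedness, is tested by a parametric operation.

A *client* is a simply typed $\lambda$-term of type $\mathsf{bool}$ with free variables $E$ and $q$. It may use arbitrary constants whose types do not contain $\alpha$, and the conditional of type $\mathsf{bool}\to\alpha\to\alpha\to\alpha$.

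**Theorem 4 (Separations).**

1. There are two implementations of $S_0$ on $\{0,1\}$ that agree on all clients but are not linked. Hence some shared operation at $\forall\alpha.\,S_0\to\mathsf{bool}$ is not defined by any client.
2. Some family for this type preserves the graphs of all functions but is not parametric.

*Proof.* *Claim 1.* In both $M$ and $N$, let $E$ be equality. In $M$ put $q\,P:=(P\,0\ne P\,1)$, and in $N$ put $q\,P:=\mathsf{false}$. By Ex. 5, $M$ is irreducible. On the other hand, $N$ reduces to an implementation on the empty set, which is irreducible too. By Thm. 3, $M$ and $N$ are not linked, and the shared operation "linked to $M$" separates them.

The swap of $0$ and $1$ relates $M$ to itself, and it relates each permitted constant to itself. Consider terms whose free variables, apart from $E$ and $q$, have $\alpha$-free types. By Reynolds's abstraction theorem [14], their values in $M$ are invariant under the swap. So no such term has type $\alpha$, and those of type $\alpha\to\mathsf{bool}$ denote constant functions.

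We show by induction on long $\beta\eta$-normal forms that those of $\alpha$-free type have the same value in $M$ and $N$. For abstractions, and for applications whose head has an $\alpha$-free type, we use the induction hypothesis. The head cannot be $E$ or the conditional, since these need an argument of type $\alpha$. If the head is $q$, its argument is constant in $M$, so the value is $\mathsf{false}$ in both.

*Claim 2.* Let $L$ be the implementation on $\{a,a',c\}$ in which $E$ holds only of $(a,c)$ and

$$q\,P:=P\,a\wedge\neg P\,a'\wedge P\,c.$$

A total reduction from $L$ cannot identify two points, since $(a,c)$ would then have the same image as a pair on which $E$ is false. An injective one cannot omit a point, since $q$ depends on all three. So all pure reducts of $L$ are isomorphic to $L$.

However, omitting $c$ and identifying $a$ with $a'$ in one step is a reduction. Its target is the one-point implementation $L'$ in which $E$ and $q$ are constantly false. By Thm. 3(2), $L$ and $L'$ are not functionally linked. So the family "functionally linked to $L$" preserves all graphs of functions but separates the related implementations $L$ and $L'$. ∎

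## 8 Conclusion and Future Work

Refinement and quotient subtyping was introduced to avoid changes of representation. We have shown that, in standard models and under the size conditions of Def. 1, extending this principle to polymorphism yields exactly relational parametricity. No parametricity axiom is needed, and subtype bounds reduce to function arguments. Thm. 4 shows that it would not be enough to require the instances of a constant to agree along each subtyping coercion separately.

Our results are semantic. We have not given a proof calculus for shared polymorphism or treated Henkin models. The quantifiers range over types with at most $\kappa$ values, and their bounds are closed. For nested quantifiers without refinements and quotients, we do not know whether binary relations suffice. It also remains to classify linked implementations for interfaces with components such as $(\alpha\to\alpha)\to\mathsf{bool}$, to which the proof of Lem. 4 does not apply.
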